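# Acceleration without Momentum: Looped Transformers Solve In-context Regression in $\widetilde\Theta(\kappa^{3/4})$ Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A looped Transformer with restricted linear attention runs gradient descent on its in-context examples with one fixed preconditioner. It has no momentum and no step-size schedule, and the preconditioner is chosen before the data are seen. Known guarantees for this model use $O(\kappa\log(1/\delta))$ loops to reach error $\delta$, where $\kappa$ is the condition number. Untied layers need only $O(\sqrt\kappa\log(1/\delta))$. In this paper, we determine the optimal exponent of $\kappa$ for Gaussian examples and find that it is $3/4$. We construct an explicit non-symmetric preconditioner that reaches error $\delta$ in $O(\kappa^{3/4}\log\kappa\log(\kappa/\delta))$ loops, and we prove that every preconditioner needs $\Omega(\kappa^{3/4}\log(1/\delta))$ loops. Symmetric preconditioners need $\Omega(\kappa\log(1/\delta))$. The results are non-asymptotic and hold once the dimension exceeds a polynomial in $\kappa$. Thus a stationary, memoryless, data-independent gradient method can be accelerated by a polynomial factor, but it cannot match momentum.

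## 1 INTRODUCTION

Transformers can learn a linear function from examples in their prompt [GTLV22]. A standard explanation is that one layer of linear attention performs one step of preconditioned gradient descent [vONR+23, ACDS23]. In the *restricted attention* model used for this explanation, layers update the labels and leave the features unchanged. A looped Transformer applies the same layer repeatedly [GSR+24a], so it computes
$$\theta_{t+1}=\theta_t-A\nabla\ell(\theta_t).\tag{1}$$
Here $\ell$ is the least-squares loss of the prompt, and the matrix $A$ depends on neither $t$ nor the prompt.

Gatmiry et al. [GSR+24b] showed that about $\sqrt\kappa$ untied restricted layers are necessary and sufficient at condition number $\kappa$. For the looped model they obtained $O(\kappa\log(1/\delta))$ and pointed out the gap. Against an adversary who may rescale the prompt, the gap closes at $\kappa$ for a simple reason (Remark 4.4). That argument says nothing about Gaussian prompts, on which these models are usually trained and analyzed. There, the optimal $A$ can be non-symmetric already for two loops in dimension two [Ott26], but, to our knowledge, no $o(\kappa)$ bound was known.

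The usual tools of acceleration are momentum and varying step sizes, and iteration (1) has neither. This leads to our question:

> *How many loops does the best fixed preconditioner need on Gaussian prompts?*

We answer it up to logarithmic factors.

**Theorem 1.1** (Main result. Informal version of Theorem 4.2). *Consider $n>d$ Gaussian examples in dimension $d\ge\mathrm{poly}(\kappa)$, where $\kappa\asymp(1-d/n)^{-2}$ is large. For $\delta\le1/2$, the least number $T^*(\delta)$ of loops that reaches error $\delta$ satisfies*
$$c\,\kappa^{3/4}\log(1/\delta)\le T^*(\delta)\le C\,\kappa^{3/4}\log\kappa\,\log(\kappa/\delta).$$
*If $A$ must be symmetric, the answer is $\Theta(\kappa\log(1/\delta))$.*

The following heuristic, which the proofs do not use, explains the exponent. Let $\epsilon=1-d/n$ and let $S$ be the empirical covariance. The large part of $S^{-1}$ resembles $\epsilon^{-2}$ times a random projection of rank $\epsilon d$. Compressing $A^{-1}$ to such a subspace gives its mean eigenvalue plus a fluctuation of size $\sqrt\epsilon$. The smallest eigenvalue of $AS$ therefore has order $\epsilon^2$ when $A$ is positive definite, and can reach $\epsilon^{3/2}\asymp\kappa^{-3/4}$ when $A^{-1}$ is nearly traceless.

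The difficulty is to cancel the trace while keeping (1) stable. We do this by rotating a small part of the gradient by slightly *more* than a right angle, at $O(\log\kappa)$ different scales.

### 1.1 Our Contributions

- We construct a block-diagonal preconditioner, depending only on $n$ and $d$, with convergence factor $1-\Omega(\kappa^{-3/4}/\log\kappa)$ (Theorem 5.8).
- We show that no preconditioner beats $1-O(\kappa^{-3/4})$, with no assumption on its norm or structure (Theorem 6.5).
- We show that the same exponent governs the minimum of the population training loss over bounded weights (Theorem 4.3).

### 1.2 Roadmap

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the formal results and reduces them to spectral estimates. Section 5 proves the upper bound and Section 6 the lower bound. Section 7 concludes.

## 2 RELATED WORK

Our results touch looped Transformers, accelerated optimization and random matrix theory.

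### 2.1 Looped Transformers

For prompts whose length is exponential in the number of loops, [GSR+24a] studies minimizers near the inverse population covariance. [CLL+25] obtains error $\exp(-\Omega(T/\kappa))$ after $T$ loops from $n=O(d)$ examples, on a dual generation task. [BLP26] shows that gradient flow from zero keeps $A$ scalar on isotropic data.

The closest work is that of Ott [Ott26], who asks for the optimal tied matrix and proves that it has a skew-symmetric part when $T=d=2$ and $n\ge15$. [CCXD26] obtains momentum by adding memory to the architecture. Unrestricted Transformers can run Newton's method at depth logarithmic in $\kappa$ [FCJS24], and our lower bound does not apply to them.

### 2.2 Acceleration on Quadratics

The rate $\sqrt\kappa$ is attained by Chebyshev step sizes [You53] and by momentum [Pol64]. See [PS20] for the average-case theory, and [ASS16] for worst-case lower bounds on stationary methods. Successive over-relaxation [You54] is stationary and accelerates on structured systems, but its preconditioner is built from the system matrix.

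The idea that a skew-symmetric drift speeds up convergence is due to work on diffusions [HHS93, LNP13]. That setting has no step-size constraint, and the optimal drift there depends on the Hessian.

### 2.3 Random Matrices

The map $\Lambda$ of Section 5 is a complex-spectrum version of the inverse Marchenko–Pastur map of [SC95]. Regions defined by a second moment of a resolvent are familiar from Brown measure computations [BL01]. We use a Fock space factorization in the style of Lehner [Leh99], and pass to finite matrices with [BBvH23].

Lemma 6.2 uses the Maurey–Pisier rotation of two Gaussian vectors. Related small-ball estimates for polynomials are in [CW01].

## 3 PRELIMINARY

Section 3.1 fixes notation, Section 3.2 describes the data, and Section 3.3 describes the model.

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. For complex matrices, $B^\top$ is the transpose without conjugation and $B^*$ is the adjoint. Let $a_+=\max(a,0)$ and $\log^+a=(\log a)_+$, and let $\mathrm{sd}$ denote standard deviation.

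The law of $X^\top X$ for a standard Gaussian $X\in\mathbb R^{n\times d}$ is $\mathcal W_d(n)$. A standard complex Gaussian has $\mathbb E|z|^2=1$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 3.2 In-context Regression

**Definition 3.1** (Prompt). Let $X\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1)$ entries, and let $S:=X^\top X/n$. For a task $\theta^*\in\mathbb R^d$ and a query $x_q\in\mathbb R^d$, the prompt is
$$Z^{(0)}:=\begin{bmatrix}X&X\theta^*\\x_q^\top&0\end{bmatrix}.$$

A fixed population covariance can be absorbed into the weights, so we work in whitened coordinates.

**Definition 3.2** (Condition number). For $n>d$, let
$$\gamma:=d/n,\qquad\epsilon:=1-\gamma,\qquad k:=n-d,\qquad\kappa:=\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^2.$$

Thus $\kappa$ is the limiting condition number of $S$, and $\epsilon^{-2}\le\kappa\le16\epsilon^{-2}$.

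**Assumption 3.3.** Throughout, $\kappa$ exceeds a sufficiently large absolute constant and $d\ge\kappa^{20}$.

In particular, $\epsilon$ is small, $d\ge\epsilon^{-40}$ and $d^{39/40}\le k\le d/4$.

**Fact 3.4** ([DS01]). *With probability at least $1-2e^{-\epsilon^2n/32}$, all eigenvalues of $S$ lie in $[\epsilon^2/16,\,9]$. Also, $\mathbb E(1+\|S\|)^{4T}\le C^T$ for $T\le n$.*

### 3.3 Linear Looped Transformer

**Definition 3.5** (Restricted looped attention [GSR+24a, GSR+24b]). For weights $A\in\mathbb R^{d\times d}$ and $v\in\mathbb R^d$, let
$$Q=\begin{bmatrix}A&0\\0&0\end{bmatrix},\qquad P=\begin{bmatrix}0&v\\0&1\end{bmatrix},\qquad M=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}.$$
The model computes $Z^{(t+1)}:=Z^{(t)}-\frac1nZ^{(t)}QZ^{(t)\top}MZ^{(t)}P$ and outputs $\mathsf{TF}_T:=-Z^{(T)}_{n+1,d+1}$.

We use the uniform error of [GSR+24b], and the population loss of [GSR+24a] divided by $d$.

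**Definition 3.6** (Error, loss and loop complexity). Let
$$\mathrm{Err}_T(A,v):=\sup_{\theta^*,x_q\ne0}\frac{|\mathsf{TF}_T-x_q^\top\theta^*|}{\|\theta^*\|\|x_q\|},\qquad\mathcal L_T(A,v):=\frac1d\,\mathbb E(\mathsf{TF}_T-x_q^\top\theta^*)^2.$$
The expectation is over $X$ and independent $\theta^*,x_q\sim\mathcal N(0,I_d)$. Let $T^*(\delta)$ be the least $T$ for which some $(A,v)$ has $\Pr[\mathrm{Err}_T(A,v)\le\delta]\ge1/2$.

## 4 LOOP COMPLEXITY OF LOOPED TRANSFORMERS

We first express both criteria through one matrix power. The computation is the one in [vONR+23, ACDS23].

**Lemma 4.1** (Output of the loop). *Let $N:=I-AS$. Then $\mathrm{Err}_T(A,v)\ge\|N^T\|$ and $\mathcal L_T(A,v)\ge\frac1d\mathbb E\|N^T\|_F^2$, with equality when $v=0$.*

*Proof.* By induction, the first $d$ columns of $Z^{(t)}$ never change, and its last column is $(X(\theta^*-\theta_t),\,-x_q^\top\theta_t)$, where $\theta_0=0$ and $\theta_{t+1}=\theta_t+AS(\theta^*+v-\theta_t)$. Hence
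$$\mathsf{TF}_T-x_q^\top\theta^*=-x_q^\top N^T\theta^*+x_q^\top(I-N^T)v.$$
Letting $\|\theta^*\|\to\infty$ gives the first claim. The second holds because $\theta^*$ is centered. ∎

**Theorem 4.2** (Main result. Formal version of Theorem 1.1). *Under Assumption 3.3, the following hold.*

1. *The matrix $A_\star$ of Definition 5.1 has $\|A_\star\|\le1$. With probability at least $1-\exp(-d^{1/3})$, for all $T\ge1$,*
$$\mathrm{Err}_T(A_\star,0)\le\kappa^5\exp\Big(-\frac{cT}{\kappa^{3/4}\log\kappa}\Big).$$
2. *For every $(A,v)$, with probability at least $0.99$, we have $\mathrm{Err}_T(A,v)\ge\exp(-CT/\kappa^{3/4})$ for all $T\ge1$.*
3. *For every symmetric $A$ and every $v$, with probability at least $0.99$, we have $\mathrm{Err}_T(A,v)\ge\exp(-CT/\kappa)$ for all $T\ge1$. With probability at least $0.99$, we have $\mathrm{Err}_T(I/9,0)\le\exp(-cT/\kappa)$ for all $T\ge1$.*

*Proof.* Part 1 follows from Lemma 4.1 and Theorem 5.8. Since $\|N^T\|\ge\rho(N)^T$, the two lower bounds follow from Theorem 6.5 and Lemma 6.6. The last claim is the prompt-by-prompt gradient descent bound, as in [CLL+25], on the event of Fact 3.4. ∎

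The same exponent appears in the objective on which the model is trained.

**Theorem 4.3** (Population loss). *For every $K\ge1$ and $1\le T\le d^{1/4}$,*
$$\frac{c\,\kappa^{-1/2}}{T\log(2K)+\log\kappa}\exp\Big(-\frac{CT}{\kappa^{3/4}}\Big)\le\min_{\|A\|\le K,\ v}\mathcal L_T(A,v)\le2\kappa^{10}\exp\Big(-\frac{cT}{\kappa^{3/4}\log\kappa}\Big).$$

*Proof.* For the upper bound, take $(A_\star,0)$ and use $\frac1d\|N^T\|_F^2\le\|N^T\|^2$ on the event of Theorem 5.8. By Cauchy–Schwarz and Fact 3.4, the complement contributes at most $C^T\exp(-d^{1/3}/2)\le e^{-T}$.

For the lower bound, let $\omega:=\epsilon(100K^2)^{-T}$. Obtain $A'$ from $A$ by raising every singular value below $\omega$ to $\omega$, and let $N':=I-A'S$. With probability at least $0.9$, the events of Fact 3.4 and of Theorem 6.5 for $A'$ both hold.

On these events, every eigenvalue of $A'S$ has modulus at least $\omega\epsilon^2/16$. So each summand in case (ii) of Theorem 6.5 is at most $C\nu$, where $\nu:=T\log(2K)+\log\kappa$. In that case, at least $k/(C\nu)$ eigenvalues have modulus at most $r=C\epsilon^{3/2}$. Schur's inequality then gives
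$$\frac1d\|N'^{\,T}\|_F^2\ge\frac{\epsilon}{C\nu}(1-r)^{2T}.$$
This also holds in case (i), where the left side is at least $1$.

Finally, $\|N^T-N'^{\,T}\|\le9T\omega(10K)^{T-1}\le\epsilon(5K)^{-T}$. For small $\epsilon$, this is at most half the square root of the displayed lower bound. The triangle inequality and Lemma 4.1 finish the proof. ∎

**Comparison with Previous Works.** The table lists the depth needed for error $\delta\le1/\kappa$ with restricted attention on Gaussian prompts.

| Weights | Depth | Reference |
|---|---|---|
| Untied | $O(\sqrt\kappa\log\frac1\delta)$ | [GSR+24b] |
| Looped | $O(\kappa\log\frac1\delta)$ | [vONR+23, GSR+24b] |
| Looped, symmetric | $\Omega(\kappa\log\frac1\delta)$ | Theorem 4.2 |
| Looped | $O(\kappa^{3/4}\log\kappa\log\frac1\delta)$ and $\Omega(\kappa^{3/4}\log\frac1\delta)$ | Theorem 4.2 |

**Remark 4.4** (Worst-case prompts). If both $S=I$ and $S=\kappa I$ are allowed, acceleration is impossible. Every eigenvalue $a$ of $A$ satisfies $\kappa(1-a)-(1-\kappa a)=\kappa-1$. Hence one of $|1-a|$ and $|1-\kappa a|$ is at least $(\kappa-1)/(\kappa+1)$.

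## 5 THE ACCELERATED PRECONDITIONER

We define the preconditioner in Section 5.1 and prove a scalar stability estimate in Section 5.2. Sections 5.3 and 5.4 turn that estimate into a bound on matrix powers.

### 5.1 Construction

We choose a small absolute constant $\tau$, then a small absolute constant $\eta\le\tau/8$, and then take $\epsilon$ small. In Lemma 5.3 and in the proof of Lemma 5.4, the constants $c,C$ do not depend on $\tau$ or $\eta$.

**Definition 5.1** (Preconditioner). Let $J:=\lceil\log_{16}(1/\epsilon)\rceil$, $\mu:=J\sqrt\epsilon$ and $\phi(H):=\tau(\sqrt H+H/J)$. For $1\le j\le J$, let
$$H_j:=4^j,\qquad\beta_j:=-\phi(H_j),\qquad\tau_j:=\phi(H_j)/H_j=\tau(2^{-j}+1/J).$$
Let $p_j$ be the largest multiple of $2/d$ not exceeding $\tau/(\tau_jH_j^2)$, and set
$$p_0:=1-\sum_{j\ge1}p_j,\qquad\beta_0:=\frac1{p_0}\Big(\mu+\sum_{j\ge1}p_j|\beta_j|\Big).$$
Let $B$ be block diagonal, with $p_0d$ scalar blocks $\beta_0$ and, for each $j\ge1$, with $p_jd/2$ blocks
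$$\begin{bmatrix}\beta_j&-H_j\\H_j&\beta_j\end{bmatrix}.$$
We define $A_\star:=\eta B^{-1}$.

The matrix $B$ is real and normal, with eigenvalues $\beta_0$ and $\beta_j\pm iH_j$. We write $\langle\cdot\rangle$ for the average over its $d$ eigenvalues $\xi$, and put $\beta=\operatorname{Re}\xi$.

**Lemma 5.2** (Moments of $B$). *We have*
$$\langle\xi\rangle=\mu,\qquad\langle\beta^2\rangle\le3\tau^2,\qquad\langle|\xi|\rangle\le3,\qquad\langle|\xi|^2\rangle\le3J^2,\qquad\|B\|\le8/\sqrt\epsilon.$$
*Also $p_j|\beta_j|\ge\tau/(2H_j)$ for $j\ge1$, and $\mu+\tau/8\le\beta_0\le\tau$. Every eigenvalue has multiplicity at least $\epsilon d/64$, and $\|A_\star\|\le1$.*

*Proof.* We have $\tau/J\le\tau_j\le\tau$, $\sum_j\tau_j\le2\tau$ and $\epsilon^{-1/2}\le H_J\le4\epsilon^{-1/2}$. The number $\tau/(\tau_jH_j^2)$ lies in $[\epsilon/16,\,8^{-j}]$, so rounding it loses at most a factor of two.

Hence $p_0\ge6/7$, $p_j|\beta_j|\in[\tau/(2H_j),\tau/H_j]$ and $\sum_{j\ge1}p_j|\beta_j|\in[\tau/8,\tau/3]$. This gives the bounds on $\beta_0$ once $\mu\le\tau/2$. The choice of $\beta_0$ gives $\langle\xi\rangle=\mu$.

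The other moments follow from $|\beta_j\pm iH_j|\le2H_j$ together with
$$p_j\beta_j^2\le\tau\tau_j,\qquad p_jH_j\le2^{-j},\qquad p_jH_j^2\le J.$$
Finally, $\|A_\star\|=\eta/\beta_0\le1$. ∎

### 5.2 Stability Analysis

For $h\in\mathbb C$, define
$$R_h:=\frac1{1-\xi h},\qquad u(h):=1-\gamma\langle R_h\rangle,\qquad\Lambda(h):=h\,u(h),\qquad\Theta(h):=\gamma\langle|R_h|^2\rangle,$$
with $\Theta=\infty$ at the poles. Section 5.3 will show that the points $\Lambda(h)$ with $\Theta(h)<1$ lie outside the spectrum of a free model of $B^{-1}S$. We therefore study the level set $\Theta=1$. The next lemma is the central estimate.

**Lemma 5.3** (Positivity on the critical set). *If $\Theta(h)=1$ and $r:=|h|$, then*
$$r\ge c\sqrt\epsilon/J\qquad\text{and}\qquad\gamma\langle\beta|R_h|^2\rangle\ge c\,(\mu+\tau\min(r,1)).$$

*Proof.* **Step 1: the bound on $r$.** We may assume $r\le\sqrt\epsilon/16$, so that $|\xi h|\le1/2$. Then $|R_h|^2\le1+2\operatorname{Re}(\xi h)+C|\xi|^2r^2$. Averaging gives
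$$1+\epsilon\le1/\gamma\le1+2J\sqrt\epsilon\,r+CJ^2r^2,$$
and so $Jr\ge c\sqrt\epsilon$.

**Step 2: the case $r\ge8$.** Every $\xi\ne\beta_0$ has $|R_h|\le1/31$. Since $\Theta(h)=1$, the eigenvalue $\beta_0$ contributes at least $0.99$ to $\Theta(h)$. Thus
$$\gamma\langle\beta|R_h|^2\rangle\ge0.99\,\beta_0-31^{-2}\sum_{j\ge1}p_j|\beta_j|\ge\beta_0/2,$$
and Lemma 5.2 gives the claim.

**Step 3: a termwise inequality for $r<8$.** Write $h=h_1+ih_2$ and set
$$\chi:=4h_2^2/r^2-1\in[-1,3],\qquad H_*:=\sqrt{\chi_+}/r\le2/r,\qquad\beta_*:=-\phi(H_*).$$
Then $|\beta_*|\le6\tau/r$. Let $w_0:=|1-\beta_0h|^{-2}$. For $j\ge1$, let $w_j$ be the mean of $|R_h|^2$ over $\xi=\beta_j\pm iH_j$. Put $f_j:=w_j-1-2\beta_jh_1$. We claim that, for all $0\le j\le J$,
$$(\beta_j-\beta_*)f_j\ge-Cr\beta_j^2+\tfrac13|\beta_j|\cdot\mathbf 1[\,j\ge1,\ H_jr>8\,].\tag{2}$$

*Case $j=0$.* The inequality $1/a\ge2-a$ for $a>0$ gives $f_0\ge-\beta_0^2r^2$. Also $0<(\beta_0-\beta_*)r\le14\tau$. This proves (2).

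*Case $j\ge1$ and $H_jr>8$.* Here $H_j\ge4H_*$. Since $\phi(4H)\ge2\phi(H)$, we get $|\beta_j|/2\le\beta_*-\beta_j\le|\beta_j|$. Also $w_j\le1/49$. Therefore
$$(\beta_j-\beta_*)f_j=(\beta_*-\beta_j)(1-w_j+2\beta_jh_1)\ge|\beta_j|/3-2r\beta_j^2.$$

*Case $j\ge1$ and $q:=H_jr\le8$.* Let $a:=2\beta_jh_1$, so that $|a|\le2\tau_jq$, and let $s:=1-a+q^2(1+\tau_j^2)$. The two values of $|1-\xi h|^2$ are $s\pm2H_jh_2$. Their product is $s^2-(1+\chi)q^2>0$, and $w_j$ equals $s$ divided by this product. Hence
$$f_j=\frac{a^2s+(1+a)\,q^2\,\big(1+\chi-s(1+\tau_j^2)\big)}{s^2-(1+\chi)q^2}=\frac{q^2\,\big(\chi-q^2+O(\tau_j)\big)}{1+q^2+q^2(q^2-\chi)+O(\tau_j)},$$
where the first step is an algebraic identity, and the second step uses $s=1+q^2+O(\tau_j)$ and $q\le8$. The implied constants are absolute.

Consequently there is an absolute $C_1$ such that $f_j$ has the sign of $\chi-q^2$ whenever $|\chi-q^2|>C_1\tau_j$. That is also the sign of $H_*-H_j$, and hence of $\beta_j-\beta_*$. The left side of (2) is then nonnegative.

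If instead $|\chi-q^2|\le C_1\tau_j$, the denominator is at least $1/2$ for small $\tau$, so $|f_j|\le C\tau_jq^2$. As $\phi$ increases and $\phi(H)/H$ decreases,
$$|\beta_j-\beta_*|\le\phi(\max(H_j,H_*))\le\tau_j\max(H_j,H_*)\le8\tau_j/r.$$
The left side of (2) thus has modulus at most $C\tau_j^2q^2/r=Cr\beta_j^2$. This proves (2).

**Step 4: summation.** Since $\sum_jp_jw_j=1/\gamma$, we have $\sum_jp_jf_j=\epsilon/\gamma-2\mu h_1$. Therefore
$$\begin{aligned}\langle\beta|R_h|^2\rangle&=\mu+2h_1\langle\beta^2\rangle+\sum_{j\ge0}p_j(\beta_j-\beta_*)f_j+\beta_*(\epsilon/\gamma-2\mu h_1)\\&\ge(1-C\tau)\mu-C\tau^2r+\frac13\sum_{j\ge1:\,H_jr>8}p_j|\beta_j|,\end{aligned}$$
where the first step substitutes $w_j=1+2\beta_jh_1+f_j$, and the second step uses (2), Lemma 5.2, $|\beta_*|\le6\tau/r$ and the bound $\epsilon/r\le C\mu$ from Step 1.

If the last sum is nonempty, its first index has $H_j\le32/r$, so the sum is at least $\tau r/64$. If it is empty, then $r\le8\sqrt\epsilon\le8\mu$. In both cases the sum is at least $\tau r/64-\tau\mu$. For small $\tau$, we conclude that $\langle\beta|R_h|^2\rangle\ge\mu/2+\tau r/400$. ∎

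This positivity places the critical values of $1-\eta\Lambda$ strictly inside the unit disc.

**Lemma 5.4** (Critical values). *There is an absolute $c_0>0$ such that, with $g:=c_0\epsilon^{3/2}/J$, every $h$ with $\Theta(h)=1$ satisfies $|1-\eta\Lambda(h)|\le1-2g$.*

*Proof.* Let $r=|h|$. Since $\Theta(h)=1$, we have
$$u=\gamma\langle|R_h|^2-R_h\rangle=\gamma\langle|R_h|^2\,\overline{\xi h}\rangle.$$
Lemma 5.3 gives
$$\operatorname{Re}\Lambda=r^2\gamma\langle\beta|R_h|^2\rangle\ge c\,r^2(\mu+\tau\min(r,1)).$$

Next, $|R_h-1|\le\min(1,|\xi|r)(1+|R_h|)$. By Cauchy–Schwarz and $\langle|\xi|\rangle\le3$,
$$|u|\le\epsilon+\langle|R_h-1|\rangle\le\epsilon+C\sqrt r\le C\sqrt r.$$
Also $|u|\le2$, so $|\Lambda|^2\le Cr^2\min(r,1)$.

If $\eta$ is a sufficiently small multiple of $\tau$, then $\eta|\Lambda|^2\le\operatorname{Re}\Lambda$. Hence
$$|1-\eta\Lambda|^2\le1-\eta\operatorname{Re}\Lambda\le1-c\eta\,r^2\mu\le1-c\eta\,\epsilon^{3/2}/J.\qquad∎$$

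**Lemma 5.5** (Covering the exterior). *If $|1-\eta\lambda|\ge1-g$, then there is $h$ with $\Lambda(h)=\lambda$ and $\sqrt{\Theta(h)}\le1-g$.*

*Proof.* Let $\mathcal U:=\{h:\Theta(h)<1\}$ and $\mathcal D:=\{\lambda:|1-\eta\lambda|>1-2g\}$. The set $\mathcal U$ is open and contains all large $h$, where $\Lambda(h)=h+O(1)$. The identity
$$\Lambda(h)-\Lambda(h')=(h-h')\big(1-\gamma\langle R_hR_{h'}\rangle\big)$$
and Cauchy–Schwarz show that $\Lambda$ is injective on $\mathcal U$. Thus $\Lambda(\mathcal U)\cap\mathcal D$ is open and nonempty.

This set is also closed in $\mathcal D$. Indeed, suppose $h_i\in\mathcal U$ and $\Lambda(h_i)\to\lambda\in\mathcal D$. The $h_i$ are bounded, and any limit point $h$ has $\Theta(h)\le1$ and $\Lambda(h)=\lambda$. Lemma 5.4 excludes $\Theta(h)=1$. Since $\mathcal D$ is connected, $\Lambda$ has a holomorphic inverse $h:\mathcal D\to\mathcal U$.

View $\sqrt\gamma\,R_{h(\lambda)}$ as a vector indexed by $\xi$, with norm $\langle|\cdot|^2\rangle^{1/2}$. It is a holomorphic function of $\zeta=(1-2g)/(1-\eta\lambda)$ on the punctured unit disc. Its norm is below $1$ and tends to $0$ as $\zeta\to0$. The Schwarz lemma gives
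$$\sqrt{\Theta(h(\lambda))}\le|\zeta|\le\frac{1-2g}{1-g}\le1-g.\qquad∎$$

### 5.3 Resolvent Bound

Let $E_{ij}:=(e_je_{d+i}^\top+e_{d+i}e_j^\top)/\sqrt n$ for $i\le n$ and $j\le d$, and let $Y_0:=\operatorname{diag}(\lambda B,I_n)$. Define
$$Y(\lambda):=Y_0+\sum_{i,j}X_{ij}E_{ij}=\begin{bmatrix}\lambda B&X^\top/\sqrt n\\X/\sqrt n&I_n\end{bmatrix}.$$
When $Y(\lambda)$ is invertible, the top-left block of its inverse is $(\lambda B-S)^{-1}$.

Let $\ell_{ij}$ be the creation operators on the full Fock space, so that $\ell_{ij}^*\ell_{i'j'}=\mathbf 1[(i,j)=(i',j')]$. The operators $\ell_{ij}+\ell_{ij}^*$ form a free semicircular family. Substituting them for $X_{ij}$ gives
$$Y_{\rm free}(\lambda):=Y_0+L+L^*,\qquad L:=\sum_{i,j}E_{ij}\otimes\ell_{ij}.$$

**Lemma 5.6** (Theorem 2.1 and Remark 2.6 in [BBvH23]). *Fix $\lambda$ such that $Y_{\rm free}(\lambda)$ is invertible. With probability at least $1-e^{-s^2}$, the least singular value of $Y(\lambda)$ is at least*
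$$\|Y_{\rm free}(\lambda)^{-1}\|^{-1}-C\big(n^{-1/4}(\log n)^{3/4}+s\,n^{-1/2}\big).$$

In the notation of that paper, our model has $\sigma(Y)=1$ and $\sigma_*(Y)\le v(Y)=\sqrt{2/n}$.

**Lemma 5.7** (Free resolvent). *If $|1-\eta\lambda|\ge1-g$, then $Y_{\rm free}(\lambda)$ is invertible and $\|Y_{\rm free}(\lambda)^{-1}\|\le\epsilon^{-8}$.*

*Proof.* Take $h$ from Lemma 5.5, and write $u=u(h)$ and $\Theta=\Theta(h)$. We have $|u|\le2$. We also have $|u|\ge\epsilon/2$, because
$$0\le\gamma\langle|R_h-1|^2\rangle=\Theta-2(1-\operatorname{Re}u)+\gamma\le2\operatorname{Re}u-\epsilon.$$

Let $D:=\operatorname{diag}\big(-u^{-1}(I-hB)^{-1},\,uI_n\big)$. Since $\Theta<1$, normality and the multiplicity bound in Lemma 5.2 give $\|(I-hB)^{-1}\|\le C\epsilon^{-1/2}$. Thus $\|D\|\le C\epsilon^{-3/2}$.

For any block-diagonal matrix, direct multiplication gives
$$L^*\operatorname{diag}(D_1,D_2)\,L=\operatorname{diag}\Big(\frac{\operatorname{tr}D_2}nI_d,\ \frac{\operatorname{tr}D_1}nI_n\Big).\tag{3}$$
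Using $\lambda=hu$ and $\gamma\langle R_h\rangle=1-u$, we obtain $D^{-1}+L^*DL=Y_0$. Hence
$$Y_{\rm free}(\lambda)=(1+L^*D)\,D^{-1}\,(1+DL).$$

Let $\Psi(F):=L^*D^*FDL$, so that $\|(DL)^j\|^2=\|\Psi^j(I)\|$. By (3),
$$\Psi\big(\operatorname{diag}(aI_d,a'I_n)\big)=\operatorname{diag}\big(|u|^2a'I_d,\ \Theta|u|^{-2}aI_n\big).$$
So $\Psi^2$ multiplies such matrices by $\Theta$, and $\|\Psi(I)\|\le4/\epsilon^2$. The Neumann series therefore converges, and
$$\|(1+DL)^{-1}\|\le\frac{1+2/\epsilon}{1-\sqrt\Theta}\le C\epsilon^{-3},$$
where the second step uses Lemma 5.5 and $g\ge\epsilon^2$.

The same argument applies to $1+L^*D=(1+D^*L)^*$. Multiplying the three bounds gives $C\epsilon^{-15/2}\le\epsilon^{-8}$. ∎

### 5.4 Main Result

**Theorem 5.8** (Upper bound). *With probability at least $1-\exp(-d^{1/3})$, for all $T\ge1$,*
$$\|(I-A_\star S)^T\|\le\epsilon^{-9}(1-g)^T,\qquad\text{where }g\ge\frac{c}{\kappa^{3/4}\log\kappa}.$$

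*Proof.* Take an $\epsilon^9$-net of the annulus $\{\lambda:1-g\le|1-\eta\lambda|\le10\}$ with at most $C\epsilon^{-18}\le d$ points. Apply Lemmas 5.6 and 5.7 at each point with $s=n^{1/4}$. Since $n\ge\epsilon^{-40}$, the least singular value of $Y(\lambda)$ is at least $\frac34\epsilon^8$ on the whole net, except with probability $de^{-\sqrt n}$.

This singular value is $\|B\|$-Lipschitz in $\lambda$. Hence $\|(\lambda B-S)^{-1}\|\le2\epsilon^{-8}$ throughout the annulus.

For $N=I-A_\star S$ and $z=1-\eta\lambda$, we have $z-N=-\eta B^{-1}(\lambda B-S)$. Thus
$$\|(z-N)^{-1}\|\le2\epsilon^{-8}\|B\|/\eta\le\epsilon^{-9}\qquad\text{for }1-g\le|z|\le10.$$
On the event of Fact 3.4 we have $\|N\|\le10$, so all eigenvalues of $N$ lie in $|z|<1-g$. The claim follows from
$$N^T=\frac1{2\pi i}\oint_{|z|=1-g}z^T(z-N)^{-1}\,dz.\qquad∎$$

## 6 LOWER BOUND FOR EVERY PRECONDITIONER

An arbitrary $A$ may be far from normal, so we work with determinants instead of resolvents. Jensen's formula expresses the small eigenvalues of $AS$ through a log-determinant. We bound that quantity from below by repeatedly extracting extreme coefficients of polynomials.

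### 6.1 Gaussian Polynomials

**Fact 6.1** (Folklore). *Let $q(\zeta)=\sum_{j=0}^Dq_j\zeta^j$ be nonzero, and let $\zeta$ be uniform on the unit circle. Then*
$$\mathbb E\log|q(\zeta)|\ge\max(\log|q_0|,\log|q_D|)\qquad\text{and}\qquad\mathrm{sd}(\log|q(\zeta)|)\le D.$$

To see this, factor $q$. Each term $\log|\zeta-a|$ has mean $\log^+|a|$ and, by its Fourier series, variance at most $\pi^2/12$.

**Lemma 6.2** (Complexification). *Let $p$ be a nonzero complex polynomial of degree at most $D$, and let $p_D$ be its homogeneous part of degree $D$. Let $G$ and $G^c$ be standard real and complex Gaussian vectors. Then*
$$\mathbb E\log|p(G)|\ge\mathbb E\log|p_D(G^c)|-D\qquad\text{and}\qquad\mathrm{sd}(\log|p(G)|)\le3D.$$

*Proof.* Let $G'$ be an independent copy of $G$, and put $G^c=(G-iG')/\sqrt2$. For $\zeta=e^{i\alpha}$, the vector
$$G_\alpha:=G\cos\alpha+G'\sin\alpha=(\zeta G^c+\zeta^{-1}\overline{G^c})/\sqrt2$$
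has the law of $G$. The function $\zeta^Dp(G_\alpha)$ is a polynomial in $\zeta$ of degree at most $2D$, and its coefficient of $\zeta^{2D}$ is $2^{-D/2}p_D(G^c)$. Averaging over $\alpha$ and using Fact 6.1 gives the first claim.

For each $\alpha$, the vectors $G_\alpha$ and $G_{\alpha+\pi/2}$ are independent. Hence
$$2\operatorname{Var}(\log|p(G)|)=\mathbb E\big(\log|p(G_\alpha)|-\log|p(G_{\alpha+\pi/2})|\big)^2\le(4D)^2,$$
where the second step averages over $\alpha$ for fixed $(G,G')$ and uses Fact 6.1. ∎

For a standard complex Gaussian $\Gamma\in\mathbb C^{d\times m}$, define
$$\Phi_m(B):=\mathbb E\log|\det(\Gamma^\top B\Gamma)|.$$
The next lemma limits the cancellation that is possible in a random compression.

**Lemma 6.3** (Random compressions). *Let $B\in\mathbb C^{d\times d}$ be invertible, $\Delta:=|\det B|^{1/d}$ and $l:=\lfloor k/2\rfloor$. For some $m\in\{2l,2l+1\}$,*
$$\Phi_m(B)\ge m\log(\Delta\sqrt{kd})-Cm.$$

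*Proof.* By the anti-triangular Schur form [MMMM09], there is a unitary $U$ such that $(U^\top BU)_{ij}=0$ whenever $i+j\le d$. This transformation preserves $\Phi_m$ and $\Delta$. With $p=\lfloor d/2\rfloor$, we may therefore assume
$$B=\begin{bmatrix}0&0&B_1\\0&b&*\\B_2&*&*\end{bmatrix},\qquad B_1,B_2\in\mathbb C^{p\times p},$$
where the middle row and column are present only for odd $d$.

Each entry of $\Gamma$ has an independent uniform phase. By Fact 6.1, replacing an entry by zero cannot increase the expected log-determinant. We keep only $\Gamma=\operatorname{diag}(\Gamma_1,z,\Gamma_2)$, with $\Gamma_1,\Gamma_2\in\mathbb C^{p\times l}$. The column containing the scalar $z$ is present only when $m=2l+1$, which we use only for odd $d$.

The matrix $\Gamma^\top B\Gamma$ is now block anti-triangular. Its determinant has modulus
$$|\det(\Gamma_1^\top B_1\Gamma_2)|\cdot|\det(\Gamma_2^\top B_2\Gamma_1)|,$$
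multiplied by $|bz^2|$ when $m=2l+1$.

Let $\Gamma_0$ be an $l\times l$ standard complex Gaussian. Conditioning on $\Gamma_2$ gives
$$\mathbb E\log|\det(\Gamma_1^\top B_1\Gamma_2)|=\mathbb E\log|\det\Gamma_0|+\tfrac12\,\mathbb E\log\det(\Gamma_2^*B_1^*B_1\Gamma_2).$$
By unitary invariance and Cauchy–Binet, the last expectation is a symmetric convex function of the logarithms of the singular values of $B_1$. Replacing these by their mean can only decrease it.

Gram–Schmidt writes the remaining Gaussian determinants as products of Gamma variables, and $\mathbb E\log\mathrm{Gamma}(j)\ge\log j-1$. The display is therefore at least
$$\frac lp\log|\det B_1|+\frac12\sum_{j=1}^l\log\big(j(p-j+1)\big)-l\ \ge\ \frac lp\log|\det B_1|+\frac l2\log(kd)-Cl.$$
The same holds for $B_2$. For even $d$, adding the two bounds proves the lemma with $m=2l$.

For odd $d$, write $|b|=\Delta e^a$. Then $\frac lp\log|\det B_1B_2|=2l\log\Delta-al/p$. If $a\le0$, take $m=2l$. If $a>0$, take $m=2l+1$. The factor $|bz^2|$ then adds at least $\log\Delta+a-1$, and the missing term $\frac12\log(kd)\le k$ is absorbed in $Cm$. ∎

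### 6.2 Wishart Identities

**Fact 6.4** (Standard Wishart identities). *In each statement, the listed matrices are independent, and $G,\Gamma$ are standard real Gaussians.*

1. *If $V\sim\mathcal W_d(n+m)$, $\Omega\sim\mathcal W_m(k+m)$ and $G\in\mathbb R^{d\times m}$, then $(nS)^{-1}$ has the law of*
$$V^{-1}+V^{-1/2}G\,\Omega^{-1}G^\top V^{-1/2}.$$
2. *If $V\sim\mathcal W_d(n')$ with $n'\ge d$, $\Omega'\sim\mathcal W_q(n'-d+q)$ and $G,\Gamma\in\mathbb R^{d\times q}$, then $V^{-1/2}G$ has the law of $\Gamma\Omega'^{-1/2}$.*

For part 1, compute the top-left block of the inverse of a $\mathcal W_{d+m}(n+m)$ matrix using each of its two Schur complements. Their laws are given by [Mui82, Theorem 3.2.10]. Part 2 is the duality of the matrix $t$ distribution [Dic67]: both sides have density proportional to $\det(I+UU^\top)^{-(n'+q)/2}$ at $U$.

### 6.3 Main Result

**Theorem 6.5** (Slow eigenvalues). *Let $r=C\epsilon^{3/2}$ for a sufficiently large absolute $C$. Let $A$ be invertible, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $AS$. With probability at least $0.99$, at least one of the following holds:*
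$$\text{(i)}\quad\frac1d\sum_i|1-\lambda_i|\ge3,\qquad\qquad\text{(ii)}\quad\sum_i\log^+\frac r{|\lambda_i|}\ge k.$$
*Consequently, every $A$ satisfies $\rho(I-AS)\ge1-r$ with probability at least $0.99$.*

*Proof.* The consequence follows from either alternative, and it is immediate for singular $A$. Let $B=A^{-1}$ and $\Delta=|\det B|^{1/d}$.

**Step 1: normalization.** The determinant of $nS$ is a product of variables $\chi^2_n,\dots,\chi^2_{k+1}$, so $\mathbb E\log\det S\ge-Cd$. Lemma 6.2 gives $\mathrm{sd}(\log\det S)\le6d$. Thus $(\det S)^{1/d}\ge c_1$ with probability at least $0.99$, for an absolute $c_1>0$.

If $\Delta\le c_1/4$, then on this event the geometric mean of the $|\lambda_i|$ is at least $4$, which implies (i). From now on, assume $\Delta>c_1/4$.

**Step 2: extracting a coefficient.** Let $\Xi$ be the sum in (ii). Take $m$ from Lemma 6.3, and represent $S$ by part 1 of Fact 6.4. Put $U=V^{-1/2}G$. By Jensen's formula, $\Xi$ is the average of $\log|f(\lambda,G)|$ over the circle $|\lambda|=nr$, where
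$$\begin{aligned}f(\lambda,G)&:=\det\big(I-\lambda B(V^{-1}+U\Omega^{-1}U^\top)\big)\\&=\det(I-\lambda BV^{-1})\,\det\big(I_m-\lambda\Omega^{-1}U^\top(I-\lambda BV^{-1})^{-1}BU\big).\end{aligned}$$

Fix $V$ and $\Omega$. Then $f$ is a polynomial in $(\lambda,G)$, of degree at most $2m$ in $G$. The second line shows that its part of degree $2m$ in $G$ is divisible by $\lambda^m$. The coefficient of $\lambda^m$ in that part is $\pm\det(U^\top BU)/\det\Omega$.

Apply Lemma 6.2 in $G$, and then Fact 6.1 in $\lambda$. We get
$$\mathbb E[\Xi\mid V,\Omega]\ge m\log(nr)-m\log\|\Omega\|+\mathbb E[\Upsilon\mid V]-2m,\tag{4}$$
where $\Upsilon:=\log|\det(U_c^\top BU_c)|$ and $U_c:=V^{-1/2}G^c$. Lemma 6.2 and Minkowski's inequality over $\lambda$ also give $\mathrm{sd}(\Xi\mid V,\Omega)\le6m$.

**Step 3: estimating the coefficient.** Write $G^c=(G-iG')/\sqrt2$, and apply part 2 of Fact 6.4 to the $d\times2m$ matrix $[G,G']$. Then $U_c$ has the law of $\Gamma F$, where $\Gamma\in\mathbb R^{d\times2m}$ is standard Gaussian and
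$$F:=\frac1{\sqrt2}\,\Omega'^{-1/2}\begin{bmatrix}I_m\\-iI_m\end{bmatrix},\qquad\Omega'\sim\mathcal W_{2m}(k+3m).$$

Given $\Omega'$, the determinant of $F^\top\Gamma^\top B\Gamma F$ is homogeneous of degree $2m$ in $\Gamma$. If $\Gamma$ is replaced by a complex Gaussian, then $\Gamma F$ has the law of a $d\times m$ complex Gaussian multiplied on the right by $(F^*F)^{1/2}$. So, in this representation,
$$\begin{aligned}\mathbb E[\Upsilon\mid\Omega']&\ge\Phi_m(B)+\log\det(F^*F)-2m\\&\ge\Phi_m(B)-m\log\|\Omega'\|-2m,\end{aligned}$$
where the first step follows from Lemma 6.2, and the second step follows from $F^*F\succeq\|\Omega'\|^{-1}I$. Lemma 6.2 also gives $\mathrm{sd}(\Upsilon\mid\Omega')\le6m$.

**Step 4: conclusion.** Both $\Omega$ and $\Omega'$ have dimension and degrees of freedom $O(k)$, so their expected norms are $O(k)$. Hence $\mathbb E\log^+(\|\Omega\|/k)$ and $\mathbb E\log^+(\|\Omega'\|/k)$ are at most $C$. Step 3 now yields
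$$\mathbb E\big(\Phi_m(B)-m\log k-\Upsilon\big)_+\le Cm.$$
This depends only on the law of $\Upsilon$. By convexity, it remains true with $\mathbb E[\Upsilon\mid V]$ in place of $\Upsilon$.

Combining it with (4) and the deviation bound for $\Xi$ gives $\mathbb E(a-\Xi)_+\le Cm$, for
$$a:=m\log(nr)+\Phi_m(B)-2m\log k\ \ge\ m\log(r\Delta\epsilon^{-3/2})-Cm.$$
The inequality uses Lemma 6.3 and $n\sqrt{kd}/k^2=\sqrt\gamma\,\epsilon^{-3/2}$. None of these constants depends on $r$.

Since $\Delta>c_1/4$ and $|m-k|\le1$, we can make $(a-k)/m$ any large constant by enlarging $r/\epsilon^{3/2}$. Markov's inequality then gives $\Pr[\Xi<k]\le Cm/(a-k)\le0.01$. ∎

Finally, we show that acceleration requires a non-symmetric matrix.

**Lemma 6.6** (Symmetric preconditioners). *If $A$ is symmetric, then $\rho(I-AS)\ge1-16\epsilon^2$ with probability at least $0.99$.*

*Proof.* Fact 6.4 with $m=q=1$ shows that $\|(nS)^{-1}\|$ stochastically dominates $\chi^2_d/(\chi^2_{k+1}\chi^2_{k+2})$. Let $w$ be a unit eigenvector for the largest eigenvalue of $A$. As $k$ is large, with probability at least $0.99$ we have both $\lambda_{\min}(S)\le4\epsilon^2$ and $w^\top Sw\ge1/2$.

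We may assume $\rho(I-AS)<1$, which means $0\prec S^{1/2}AS^{1/2}\prec2I$. Then $A\succeq\|A\|ww^\top$, so $\|A\|\,w^\top Sw<2$ and $\|A\|\le4$. Hence $\lambda_{\min}(AS)\le\|A\|\lambda_{\min}(S)\le16\epsilon^2$. ∎

## 7 CONCLUSION

On Gaussian prompts, the loop complexity of restricted linear attention has exponent $3/4$ in the condition number. A fixed non-symmetric matrix therefore recovers half of the exponent gap between gradient descent and Chebyshev iteration, and no fixed matrix recovers more.

A factor $\log\kappa$ separates our two bounds on the rate, and we have not optimized the condition $d\ge\kappa^{20}$ or the prefactor $\kappa^5$. Our results concern optimal weights. Whether gradient-based training finds an accelerated preconditioner remains open.
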